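# Lipschitz stability of the ERM formulation for stochastic linear variational inequalities: a sharp condition on the mean matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the expected residual minimization (ERM) solution of a stochastic linear variational inequality depends on the distribution, for Lipschitz coefficients and finite second moments. We introduce a number $\kappa$ determined by the feasible set, the regularization parameter and the mean matrix. If $\kappa>0$, the solution is unique and locally Lipschitz in the second-order Fortet–Mourier metric. This weakens the hypotheses of a theorem of Liu, Li and Xu and replaces its implicit modulus by a linear one. The condition is sharp when all coefficients may be random and the mean matrix is positive definite on the lineality space of the feasible set: if $\kappa\le0$, compactly supported distributions with that mean have arbitrarily slow moduli of stability. For any regularization parameter and a quadratically coercive objective, we also give a modulus that is exact up to constants when the solution set is convex or finite and all coefficients may be perturbed.

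*2020 Mathematics Subject Classification.* 90C15, 90C31, 90C33.

*Key words and phrases.* Stochastic variational inequality, regularized gap function, Lipschitz stability, Fortet–Mourier metric, sample average approximation.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be a closed convex set with more than one point, and let $\xi$ be a random vector with distribution $P$ on a closed set $\Xi\subseteq\mathbb R^l$. The stochastic linear variational inequality with coefficients $M(\xi)\in\mathbb R^{n\times n}$ and $q(\xi)\in\mathbb R^n$ asks for $x^*\in S$ with
$$(x-x^*)^T(M(\xi)x^*+q(\xi))\ge0\quad\text{for all }x\in S,\ \text{almost surely}.$$
One vector can rarely serve all scenarios. The expected residual minimization (ERM) approach [4, 13] therefore solves
$$\min_{x\in S}f_P(x):=\mathbb E_P[f(x,\xi)],\tag{1}$$
where $f$ is Fukushima's regularized gap function [8] with parameter $\alpha>0$:
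$$f(x,\xi):=\max_{y\in S}\Big\{(x-y)^T(M(\xi)x+q(\xi))-\frac\alpha2\|x-y\|^2\Big\}.\tag{2}$$
Write $v(P)$ and $S_P^*$ for the optimal value and solution set of (1). Put $\bar M_P:=\mathbb E_P[M(\xi)]$, and let $\mu_P$ be the least eigenvalue of its symmetric part.

Since $P$ is usually estimated or discretized, one needs to know how (1) reacts when $P$ is replaced by another distribution $Q$. Liu, Li and Xu [11, Theorem 3.7] treated this question by the method of probability metrics [15]. They assume that $M$ and $q$ are affine, that the maximizer in (2) is bounded uniformly in $\xi$ for bounded $x$, and that $0<\alpha<2\mu_P$. For $Q$ near $P$ they obtain
$$|v(P)-v(Q)|\le L\zeta_2(P,Q),\qquad S_Q^*\subseteq S_P^*+\Psi_P(L\zeta_2(P,Q))\,\mathbb B.\tag{3}$$
Here $\zeta_2$ is a Fortet–Mourier metric and $\Psi_P$ is an implicitly defined conditioning function. When the solution lies in the relative interior of $S$, the radius in (3) is at least of order $\sqrt{\zeta_2(P,Q)}$; see Remark 1.

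Estimate (3) is the closest earlier result for (1) that we know. Related work concerns two-stage variational inequalities [10, 19], distributionally robust models [9, 14], and stochastic generalized equations under metric regularity hypotheses [12].

Our results, for Lipschitz coefficients and distributions with finite second moments, are as follows. They use an explicit number $\kappa(\bar M_P)\ge2\mu_P-\alpha$ (Definition 2.2).

1. If $\kappa(\bar M_P)>0$, the solution is unique and Lipschitz in $\zeta_2$ on a neighborhood of $P$ (Theorem 3.4). The maximizer in (2) need not be bounded, and $\bar M_P$ need not be positive definite.
2. No weaker condition on the mean matrix gives any rate. Let $\bar M$ be positive definite on the lineality space of $S$, which is no restriction if $S$ contains no line. If $\kappa(\bar M)\le0$, there are compactly supported laws of $(M,q)$ with mean matrix $\bar M$, a unique solution, and an arbitrarily slow modulus of stability (Theorem 4.4).
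3. For every $\alpha>0$, if $f_P$ grows quadratically at infinity on $S$, then (3) holds with a sharper function $\Phi_P$ in place of $\Psi_P$ (Theorem 3.3). If $S_P^*$ is convex or finite and all coefficients may be perturbed, $\Phi_P$ is the true modulus at $P$ up to constants (Theorem 4.2).
4. If $\kappa(\bar M_P)>0$ and the boundedness hypothesis of [11] is kept, stability holds in the weaker Kantorovich metric, with a sharp modulus governed by the tail of $M(\xi)$ (Theorem 3.5 and Example 1).

The upper bounds build on two known ideas. Convexity of ERM models under definiteness conditions was studied in [1, 5, 6]. Estimating minimizers through the Lipschitz constant of the difference of two objectives goes back to Shapiro [17]; see also [16] and [2, Proposition 4.32]. To our knowledge, the threshold $\kappa$ and the lower bounds for (1) are new.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbb B$ for the closed unit ball. The distance from $x$ to a set $X$ is $d(x,X)$. For closed convex $X$, the projection is $\Pi_X$ and the normal cone at $x$ is $N_X(x)$. Positive definiteness does not include symmetry. The constant $C$ may change from line to line.

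Section 2 collects the tools, Section 3 proves the stability estimates, and Section 4 proves their sharpness. Section 5 applies them to sample average approximation, and Section 6 concludes.

## 2. Preliminaries

All distributions belong to $\mathcal P_2(\Xi)$, the set of Borel probability measures on $\Xi$ with finite second moment.

**Definition 2.1.** ([15]) For $1\le p\le2$, the Fortet–Mourier metric is $\zeta_p(P,Q):=\sup_g|\mathbb E_P[g]-\mathbb E_Q[g]|$, where $g$ ranges over the functions on $\Xi$ satisfying
$$|g(\xi)-g(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}^{p-1}\|\xi-\xi'\|.$$

Clearly $\zeta_1\le\zeta_p\le\zeta_2$. By the Kantorovich–Rubinstein theorem [18], the Kantorovich metric $\zeta_1(P,Q)$ is the minimum of $\mathbb E\|\xi-\xi'\|$ over all couplings of $P$ and $Q$. If $0\in\Xi$, normalizing $g(0)=0$ gives, for a point mass $\delta_{\xi_0}$ and $\theta\in[0,1]$,
$$\zeta_p\big(P,(1-\theta)P+\theta\delta_{\xi_0}\big)\le\theta\big(2+\mathbb E_P\|\xi\|^p+\|\xi_0\|^p\big).\tag{4}$$

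Suppose that $S_P^*\neq\emptyset$. The function in (3) is $\Psi_P(\varepsilon)=\varepsilon+\psi_P^{-1}(2\varepsilon)$, where
$$\psi_P(t):=\inf\{f_P(x)-v(P):x\in S,\ d(x,S_P^*)\ge t\},\qquad\psi_P^{-1}(s):=\sup\{t\ge0:\psi_P(t)\le s\}.$$
We use instead the nondecreasing function
$$\Phi_P(\varepsilon):=\sup\{d(x,S_P^*):x\in S,\ f_P(x)-v(P)\le\varepsilon\,d(x,S_P^*)\}.\tag{5}$$

The next assumption is in force throughout. It includes the affine case.

**Assumption 2.1.** The mappings $M(\cdot)$ and $q(\cdot)$ are Lipschitz on $\Xi$.

It is convenient to describe a scenario by
$$A:=I-\alpha^{-1}M(\xi),\qquad b:=-\alpha^{-1}q(\xi),\qquad z:=Ax+b.$$
The function
$$h(z):=\max_{y\in S}\big\{y^Tz-\tfrac12\|y\|^2\big\}=\tfrac12\|z\|^2-\tfrac12d(z,S)^2$$
is convex with gradient $\Pi_S$. Completing the square in (2) shows that the maximizer is $H(x,\xi):=\Pi_S(z)$ and that
$$f(x,\xi)=\tfrac\alpha2\big(\|x-z\|^2-d(z,S)^2\big)=\alpha\big(\tfrac12\|x\|^2-x^Tz+h(z)\big),\tag{6}$$
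$$\nabla_xf(x,\xi)=\alpha\big(x-z+A^T(H(x,\xi)-x)\big).\tag{7}$$
Both expressions are $O(1+\|\xi\|^2)$ for bounded $x$. Hence every $f_Q$ is continuously differentiable, with $\nabla f_Q(x)=\mathbb E_Q[\nabla_xf(x,\xi)]$. Taking $y=x$ in (2) shows that $f(x,\xi)\ge0$ for $x\in S$.

Let $V:=\operatorname{span}(S-S)$, and let $W:=\{w:S+\mathbb Rw\subseteq S\}\subseteq V$ be the lineality space of $S$. Since $d(\cdot,S)$ is invariant under translations in $W$,
$$h(z)=\tfrac12\|\Pi_Wz\|^2+h(\Pi_{W^\perp}z).\tag{8}$$

**Definition 2.2.** For $\bar M\in\mathbb R^{n\times n}$, let
$$K_{\bar M}(w):=2w^T\bar Mw-\alpha\|w\|^2+\alpha^{-1}\|\Pi_W(\bar M-\alpha I)w\|^2,$$
$$\kappa(\bar M):=\min\{K_{\bar M}(w):w\in V,\ \|w\|=1\},\qquad\kappa_P:=\kappa(\bar M_P).$$

The function $\kappa$ is continuous. We have $\kappa_P\ge2\mu_P-\alpha$, with equality if $S$ has interior points and contains no line. The inequality can be strict. For $S=\mathbb R\times\mathbb R_+$ and $\bar M=\operatorname{diag}(m_1,m_2)$, one finds $\kappa(\bar M)=\min\{m_1^2/\alpha,\,2m_2-\alpha\}$, which can be positive with $m_1<0$.

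In terms of $\bar A:=I-\alpha^{-1}\bar M$,
$$K_{\bar M}(w)=\alpha\big(\|w\|^2-2w^T\bar Aw+\|\Pi_W\bar Aw\|^2\big).\tag{9}$$

The following proposition refines convexity conditions of the kind found in [1, 5] by taking $V$ and $W$ into account.

**Proposition 1.** *For every $Q$ and all $x,y\in S$,*
$$(\nabla f_Q(x)-\nabla f_Q(y))^T(x-y)\ge\kappa_Q\|x-y\|^2.$$
*In particular, if $\kappa_Q>0$, then $f_Q$ is strongly convex on $S$ and has a unique minimizer $x_Q$ there.*

*Proof.* Let $\bar A=\mathbb E_Q[A]$. By (6), (8) and (9), $f_Q(x)$ differs by an affine function from
$$\tfrac12K_{\bar M_Q}(x)+\tfrac\alpha2\,\mathbb E_Q\|\Pi_W(A-\bar A)x\|^2+\alpha\,\mathbb E_Q\big[h(\Pi_{W^\perp}(Ax+b))\big].$$
The last two terms are convex. The left side of the asserted inequality is therefore at least $K_{\bar M_Q}(x-y)$, and $x-y\in V$. ∎

## 3. Existence of solutions and stability estimates

We begin with a growth condition that does not require convexity.

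**Assumption 3.1.** There are $\nu>0$ and $c_0\ge0$ such that $f_P(x)\ge\nu\|x\|^2-c_0$ for all $x\in S$.

**Lemma 3.1.** *Let $\alpha>0$ be arbitrary. Assumption 3.1 holds if $S$ is bounded, or if $\kappa_P>0$, or if $\bar M_P$ is positive definite.*

*Proof.* The first case follows from $f_P\ge0$ on $S$, and the second from Proposition 1. In the third case we use a shortened test step, as is customary for gap functions [7]. Fix $y_0\in S$, put $\theta=\min\{1,\mu_P/\alpha\}$, and take $y=x-\theta(x-y_0)\in S$ in (2). Taking expectations gives
$$f_P(x)\ge\tfrac12\theta\mu_P\|x-y_0\|^2-\theta\,\big\|\bar M_Py_0+\mathbb E_P[q(\xi)]\big\|\,\|x-y_0\|,$$
which implies the assumption. ∎

The next lemma shows that $\zeta_2$ controls gradients as well as values, without any bound on $H$.

**Lemma 3.2.** *There is $C_0>0$ such that, for all $x\in S$ and all $Q,Q'$,*
$$\begin{aligned}|f_Q(x)-f_{Q'}(x)|&\le C_0(1+\|x\|)^2\zeta_2(Q,Q'),\\ \|\nabla f_Q(x)-\nabla f_{Q'}(x)\|&\le C_0(1+\|x\|)\,\zeta_2(Q,Q'),\\ \|\bar M_Q-\bar M_{Q'}\|&\le C_0\,\zeta_1(Q,Q').\end{aligned}$$

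*Proof.* Let $A,z,H$ correspond to $(x,\xi)$, and $A',z',H'$ to $(x,\xi')$. For fixed $x$, the right side of (6) is convex in $z$ with gradient $\alpha(\Pi_S(z)-x)$. Together with (7), this gives
$$|f(x,\xi)-f(x,\xi')|\le\alpha\max\{\|H-x\|,\|H'-x\|\}\,\|z-z'\|,\tag{10}$$
$$\|\nabla_xf(x,\xi)-\nabla_xf(x,\xi')\|\le\alpha\big(\|z-z'\|+\|A-A'\|\|H'-x\|+\|A\|\|H-H'\|\big).\tag{11}$$
By Assumption 2.1, $\|A\|\le C\max\{1,\|\xi\|\}$ and $\|A-A'\|\le C\|\xi-\xi'\|$. Since $\Pi_S$ is nonexpansive and fixes $x$, we also have
$$\|H-H'\|\le\|z-z'\|\le C(1+\|x\|)\|\xi-\xi'\|,$$
$$\|H-x\|\le\|z-x\|\le C(1+\|x\|)\max\{1,\|\xi\|\},$$
and likewise for $H'$. Insert these bounds in (10) and (11). The three assertions then follow from Definition 2.1, applied to multiples of $f(x,\cdot)$, $u^T\nabla_xf(x,\cdot)$ and $u^TM(\cdot)w$ for unit vectors $u,w$. ∎

**Theorem 3.3.** *Let Assumption 3.1 hold. There are $r,L,\tau>0$ such that $\zeta_2(P,Q)<\tau$ implies $\emptyset\ne S_Q^*\subseteq r\mathbb B$ and*
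$$|v(P)-v(Q)|\le L\zeta_2(P,Q),\qquad S_Q^*\subseteq S_P^*+\Phi_P(L\zeta_2(P,Q))\,\mathbb B.$$
*Moreover, $\Phi_P$ is finite, $\Phi_P(\varepsilon)\to0$ as $\varepsilon\downarrow0$, and $\Phi_P(\varepsilon)\le\psi_P^{-1}(\varepsilon\Phi_P(\varepsilon))$.*

*Proof.* Put $\tau=\nu/(4C_0)$ and let $\zeta_2(P,Q)<\tau$. Lemma 3.2 gives
$$f_Q(x)\ge\tfrac\nu2\|x\|^2-c_0-\tfrac\nu2\qquad(x\in S).$$
It also bounds $f_Q(y_0)$ from above, uniformly in $Q$, for a fixed $y_0\in S$. Thus the sets $S_Q^*$ are nonempty, compact, and contained in one ball $r\mathbb B$.

Let $L=C_0(1+r)^2$. On the convex set $S\cap r\mathbb B$, both the absolute value and the Lipschitz constant of $f_P-f_Q$ are at most $L\zeta_2(P,Q)$. The estimate for the optimal values follows. For $x\in S_Q^*$, let $\bar x$ be a nearest point of $S_P^*$. Since $f_Q(x)\le f_Q(\bar x)$,
$$f_P(x)-v(P)\le(f_P-f_Q)(x)-(f_P-f_Q)(\bar x)\le L\zeta_2(P,Q)\,d(x,S_P^*).$$
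By (5), this proves the inclusion.

By Assumption 3.1, the points admitted in (5) form a bounded set for each $\varepsilon$, and these sets decrease with $\varepsilon$. As $\varepsilon\downarrow0$, every cluster point of admitted points is optimal. Hence $\Phi_P$ is finite and tends to zero. Finally, an admitted point with $t=d(x,S_P^*)$ satisfies $\psi_P(t)\le\varepsilon t\le\varepsilon\Phi_P(\varepsilon)$, which gives the last assertion. ∎

Thus the argument $2\varepsilon$ of $\psi_P^{-1}$ in (3) is replaced by $o(\varepsilon)$. By Lemma 3.1, this holds for every $\alpha>0$ when $\bar M_P$ is positive definite. For $\kappa_P>0$ we obtain our main estimate.

**Theorem 3.4.** *Let $\kappa_P>0$, which holds in particular if $0<\alpha<2\mu_P$. There are $L,\tau>0$ such that, for any $Q,Q'$ at $\zeta_2$-distance less than $\tau$ from $P$, the solutions $x_Q,x_{Q'}$ exist, are unique, and satisfy*
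$$|v(Q)-v(Q')|\le L\zeta_2(Q,Q'),\qquad\|x_Q-x_{Q'}\|\le\frac{2L}{\kappa_P}\,\zeta_2(Q,Q').$$

*Proof.* By Lemma 3.1, we may take $r,L,\tau$ from the preceding proof. By Lemma 3.2 and the continuity of $\kappa$, we may decrease $\tau$ so that $\kappa_Q,\kappa_{Q'}\ge\kappa_P/2$. Proposition 1 gives uniqueness. Both solutions lie in $r\mathbb B$, so Lemma 3.2 gives the first estimate.

Put $w=x_Q-x_{Q'}$. The optimality conditions give $\nabla f_Q(x_Q)^Tw\le0\le\nabla f_{Q'}(x_{Q'})^Tw$. By Proposition 1,
$$\kappa_Q\|w\|^2\le\big(\nabla f_Q(x_Q)-\nabla f_Q(x_{Q'})\big)^Tw\le\big(\nabla f_{Q'}(x_{Q'})-\nabla f_Q(x_{Q'})\big)^Tw.$$
This argument uses only $\kappa_Q,\kappa_{Q'}>0$. Under that condition alone, therefore,
$$\|x_Q-x_{Q'}\|\le\kappa_Q^{-1}\|\nabla f_Q(x_{Q'})-\nabla f_{Q'}(x_{Q'})\|.\tag{12}$$
The second estimate follows from Lemma 3.2. ∎

**Remark 1.** The linear rate cannot be recovered by evaluating $\Psi_P$ in (3). By (7), $\nabla f_P$ is Lipschitz. If the unique solution is relatively interior to $S$, then $\psi_P(t)\le Ct^2$ for small $t$. Hence $\Psi_P(\varepsilon)\ge\sqrt{2\varepsilon/C}$ for small $\varepsilon$.

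We now show that the boundedness hypothesis [11, Assumption 3.2(ii)] permits a weaker metric. It holds, for example, when $S$ is bounded.

**Assumption 3.2.** For every $r>0$, the mapping $H$ is bounded on $(S\cap r\mathbb B)\times\Xi$.

Define
$$\omega_P(\varepsilon):=\varepsilon+\inf_{R\ge0}\big\{R\varepsilon+\mathbb E_P(\|A\|-R)_+\big\}.$$
If $M(\xi)$ is bounded $P$-almost surely, then $\omega_P(\varepsilon)=O(\varepsilon)$. If $\mathbb E_P\|M(\xi)\|^m<\infty$ for some $m\ge2$, then $\omega_P(\varepsilon)=O(\varepsilon^{1-1/m})$. To see this, take $R=\varepsilon^{-1/m}$ and use $(s-R)_+\le s^mR^{1-m}$.

**Theorem 3.5.** *Let $\kappa_P>0$ and let Assumption 3.2 hold. There are $L,\tau>0$ such that, whenever $\zeta_1(P,Q)<\tau$, the solution $x_Q$ exists, is unique, and satisfies*
$$|v(P)-v(Q)|\le L\zeta_1(P,Q),\qquad\|x_Q-x_P\|\le L\,\omega_P(\zeta_1(P,Q)).$$

*Proof.* By Lemma 3.2, choose $\tau$ so that $\kappa_Q\ge\kappa_P/2$. At $x=x_P$, the quantity $\|H'-x\|$ in (11) is bounded, and $\|H-H'\|\le C\min\{1,\|\xi-\xi'\|\}$. Hence, with $C$ independent of $R\ge0$,
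$$\|\nabla_xf(x_P,\xi)-\nabla_xf(x_P,\xi')\|\le C\big((1+R)\|\xi-\xi'\|+(\|A\|-R)_+\big).$$
Integrate against an optimal coupling with $\xi\sim P$ and $\xi'\sim Q$, and take the infimum over $R$. Then (12) with $Q'=P$ gives the second estimate.

In particular, all the $x_Q$ lie in one ball $r\mathbb B$. By (10) and Assumption 3.2, $f(x,\cdot)$ is Lipschitz uniformly over $x\in S\cap r\mathbb B$. This gives the first estimate. ∎

## 4. Sharpness of the stability estimates

Lower bounds require a sufficiently rich set of scenarios. Throughout this section we use the *full model*
$$\Xi=\mathbb R^{n\times n}\times\mathbb R^n,\qquad\xi=(M,q).$$
Its coefficients are linear in $\xi$, and every pair $(A,b)$ is a scenario. When $S_P^*\ne\emptyset$, the modulus of stability at $P$ is
$$\Delta_P(\varepsilon):=\sup\{d(x,S_P^*):x\in S_Q^*,\ \zeta_2(P,Q)\le\varepsilon\}.$$

### 4.1. The modulus at a given distribution

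The link between growth and sensitivity to tilts of the objective is familiar in perturbation analysis [2]. Here a suitable tilt is produced by one extra scenario.

**Lemma 4.1.** *Let $S_P^*$ be nonempty, compact, and either convex or finite. There are $r_0,c>0$ such that, for all $x\in S$ and $\varepsilon>0$,*
$$t:=d(x,S_P^*)\le r_0\ \text{ and }\ f_P(x)-v(P)\le c\varepsilon t\quad\Longrightarrow\quad\Delta_P(\varepsilon)\ge t/2.$$

*Proof.* Let $r_0=1$ if $S_P^*$ is convex. Otherwise let $r_0$ be half the least distance between two of its points. We may assume $t>0$. Take a nearest point $\bar x\in S_P^*$ to $x$, and put $y=\bar x+r_0(x-\bar x)/t$. In both cases $d(y,S_P^*)=r_0$ and $\|x-y\|=r_0-t$.

Let $\xi_y$ be the scenario $(A,b)=(0,y)$. By (6), $f(\cdot,\xi_y)$ equals $\frac\alpha2\|\cdot-y\|^2$ up to a constant. For $\lambda>0$, put $Q=(P+\lambda\delta_{\xi_y})/(1+\lambda)$. Then $S_Q^*$ is the nonempty set of minimizers of $f_P+\frac{\alpha\lambda}2\|\cdot-y\|^2$ on $S$. Since $y\in S_P^*+r_0\mathbb B$, (4) gives $\zeta_2(P,Q)\le C_1\lambda$, with $C_1$ independent of $x$ and $\lambda$.

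Choose $\lambda=\varepsilon/C_1$ and $c=\alpha r_0/(8C_1)$. Suppose that some $x'\in S_Q^*$ has $d(x',S_P^*)<t/2$. Then $\|x'-y\|>r_0-t/2$, and comparing $x'$ with $x$ yields
$$f_P(x)-v(P)>\frac{\alpha\lambda}2\Big[\big(r_0-\tfrac t2\big)^2-(r_0-t)^2\Big]=\frac{\alpha\lambda t}2\big(r_0-\tfrac34t\big)\ge c\varepsilon t.$$
This contradicts the hypothesis. ∎

**Theorem 4.2.** *In the full model, let Assumption 3.1 hold and let $S_P^*$ be convex or finite. There are $c,L>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$\tfrac12\Phi_P(c\varepsilon)\le\Delta_P(\varepsilon)\le\Phi_P(L\varepsilon).$$

*Proof.* Theorem 3.3 gives the upper bound. It also gives $\Phi_P(c\varepsilon)\le r_0$ for small $\varepsilon$. Lemma 4.1 then applies to every point admitted in the definition of $\Phi_P(c\varepsilon)$. ∎

### 4.2. Necessity of the condition $\kappa>0$

In this subsection we consider mean matrices satisfying
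$$w^T\bar Mw>0\quad\text{for all }w\in W\setminus\{0\}.\tag{13}$$
Every positive definite matrix satisfies (13). If $S$ contains no line, every matrix does.

The main work is to construct, for any such $\bar M$ with $\kappa(\bar M)\le0$, an ERM objective whose unique global minimum is arbitrarily flat.

**Lemma 4.3.** *Let $\bar M$ satisfy (13) and $\kappa(\bar M)\le0$, and let $x_0$ be relatively interior to $S$. There are a unit vector $w\in V$ and a sequence $t_k\downarrow0$, with $t_k>0$ and $x_0+t_kw\in S$, having the following property. For any positive numbers $\eta_1,\eta_2,\dots$, there is a compactly supported $P$ with $\bar M_P=\bar M$, $S_P^*=\{x_0\}$, and*
$$f_P(x_0+t_kw)-v(P)\le\eta_kt_k\qquad(k\ge1).$$

*Proof.* Replacing $S$ by $S-x_0$ and each $(M,q)$ by $(M,q+Mx_0)$ translates $f$ and leaves $V$, $W$ and $\bar M$ unchanged. We may therefore assume $x_0=0$, so that $S\subseteq V$. Write $K=K_{\bar M}$, $\kappa=\kappa(\bar M)$ and $\bar A=I-\alpha^{-1}\bar M$. Choose a unit vector $w\in V$ with $K(w)=\kappa$.

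The matrix $T:=I-\Pi_W\bar A$ is invertible. Indeed, $Tx=0$ implies $x\in W$, and then $0=x^TTx=\alpha^{-1}x^T\bar Mx$, so $x=0$ by (13). It follows that $S\ne V$. Otherwise $W=V$, and (9) would give $\kappa=\alpha\|Tw\|^2>0$.

*Step 1: a family of attainable objectives.* Call a pair $(B,b)$ *admissible* if $b$ and the columns of $B\in\mathbb R^{n\times n}$ lie in $W^\perp$. For such a pair, put
$$D_{B,b}(x):=h(Bx+b)-h(b)-\Pi_S(b)^TBx\ge0.$$
Consider a bounded, at most countable family of admissible pairs $(B_j,b_j)$ with weights $p_j>0$ such that
$$\sum_jp_j<1,\qquad\sum_jp_jB_j=\Pi_{W^\perp}\bar A.\tag{14}$$
We claim that some compactly supported $P$ with $\bar M_P=\bar M$ satisfies
$$f_P(x)-f_P(0)=\tfrac12K(x)+\alpha\sum_jp_jD_{B_j,b_j}(x)\qquad(x\in\mathbb R^n).\tag{15}$$

Give mass $p_j$ to the scenario $(A,b)=(\Pi_W\bar A+B_j,\,b_j)$. Give the remaining mass $p_*>0$ to $(\Pi_W\bar A,\,b_*)$, where $b_*\in\mathbb R^n$ is still to be chosen. By (14), the mean of $A$ is $\bar A$. By (8), the values of $h(Ax+b)$ in these scenarios are, respectively,
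$$\tfrac12\|\Pi_W\bar Ax\|^2+h(B_jx+b_j)\qquad\text{and}\qquad\tfrac12\|\Pi_W\bar Ax\|^2+b_*^T\Pi_W\bar Ax+h(b_*).$$
By (6) and (9), the left side of (15) minus the right side is therefore
$$\alpha\Big(\sum_jp_j\big(B_j^T\Pi_S(b_j)-b_j\big)-p_*T^Tb_*\Big)^Tx.$$
Since $T$ is invertible, we can choose $b_*$ to make this vanish. The claim follows.

*Step 2: fixing the mean without adding curvature near $0$.* Every normal vector of $S$ lies in $W^\perp$. Conversely, a vector orthogonal to all normal vectors lies in $W$, because $S$ is the intersection of its supporting half-spaces. Thus $W^\perp$ has a basis $u_1,\dots,u_s$ with $u_i\in N_S(y_i)$ and $y_i\in S$. Here $s\ge1$ because $S\ne V$. Translating $y_i$ along $W$, we may take $y_i\in W^\perp$.

Write $\Pi_{W^\perp}\bar A=\sum_iu_ia_i^T$, and give weight $1/(4s)$ to each admissible pair
$$(4s\,u_ia_i^T,\ y_i+u_i),\qquad i=1,\dots,s.$$
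These pairs have total weight $1/4$ and satisfy (14). Let $G_1\ge0$ be their contribution to the last term of (15). On the ray $y_i+\mathbb R_+u_i$ we have $\Pi_S=y_i$, so $h$ is affine there. Consequently $G_1(x)=0$ whenever $4s\,a_i^Tx\ge-1$ for all $i$, and in particular near $0$.

*Step 3: adding curvature without changing the mean.* Let $\rho\in(0,\infty)$ be the largest radius with $V\cap\rho\mathbb B\subseteq S$. There is a unit vector $u\in V$ such that $\rho u$ is a relative boundary point of $S$. A hyperplane in $V$ supporting $S$ at $\rho u$ also supports this ball. Hence $u\in N_S(\rho u)\subseteq W^\perp$. Define
$$\chi(t):=h((\rho-t)u)-\tfrac12\rho^2+\rho t=\tfrac12t^2-\tfrac12d((\rho-t)u,S)^2.$$
This function is convex and continuously differentiable. It is zero for $t\le0$ and equals $t^2/2$ on $[0,\rho]$. It is therefore nondecreasing, satisfies $0<\chi(t)\le t^2/2$ for $t>0$, and tends to infinity as $t\to\infty$.

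Let $\mathcal E=\{\pm e_1,\dots,\pm e_n\}$ be the set of signed coordinate vectors. For $\lambda,t\ge0$ and $e\in\mathcal E$, the pair $(B,b)=(-\lambda ue^T,(\rho+\lambda t)u)$ is admissible, and
$$D_{B,b}(x)=\chi(\lambda(e^Tx-t)).$$
Indeed, the two sides differ by an affine function, and both vanish at $x=0$ together with their gradients.

Give each of these $2n$ pairs weight $p/(2n)$. Their matrices sum to zero, so the second condition in (14) is preserved. They use total weight $p$ and add $p\,\Gamma_{\lambda,t}$ to (15), where
$$\Gamma_{\lambda,t}(x):=\frac\alpha{2n}\sum_{e\in\mathcal E}\chi(\lambda(e^Tx-t)).$$
We have $\Gamma_{\lambda,t}(x)=0$ for $\|x\|_\infty\le t$. For all $x$,
$$\frac\alpha{2n}\chi\big(\lambda(\|x\|_\infty-t)\big)\le\Gamma_{\lambda,t}(x)\le\frac{\alpha\lambda^2}{4n}\|x\|^2.\tag{16}$$
The upper bound is an equality if $t=0$ and $\lambda\|x\|_\infty\le\rho$.

*Step 4: a segment of global minimizers.* Since $\kappa\le0$, we can choose $\lambda_1\ge0$ with $\alpha\lambda_1^2=-8n\kappa$. Put
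$$G:=\tfrac12K+G_1+\tfrac14\Gamma_{\lambda_1,0}.$$
By Steps 2 and 3, there is $\delta\in(0,\rho]$ such that
$$G(x)=\tfrac12\big(K(x)-\kappa\|x\|^2\big)\qquad\text{for }\|x\|_\infty\le2\delta.$$
Thus $G(x)\ge0$ for $x\in S$ with $\|x\|_\infty\le2\delta$, and $G$ vanishes on the segment $[0,\delta w]\subseteq S$.

By Step 1, $G=f_{P_0}-f_{P_0}(0)$ for some distribution $P_0$. Since $f_{P_0}\ge0$ on $S$, we get $G\ge-f_{P_0}(0)$ on all of $S$. Choose $\lambda_2>0$ with $\frac{\alpha}{16n}\chi(\lambda_2\delta)\ge f_{P_0}(0)$. By the lower bound in (16),
$$\widetilde G:=G+\tfrac18\Gamma_{\lambda_2,\delta}$$
is nonnegative on all of $S$. It still vanishes on $[0,\delta w]$.

*Step 5: selecting one minimizer.* Put $t_k=2^{-k}\delta$. Nothing chosen so far depends on the numbers $\eta_k$. Given these numbers, let
$$\pi_j:=2^{-j}\min\Big\{\frac18,\frac{\eta_1}{\alpha\delta},\dots,\frac{\eta_j}{\alpha\delta}\Big\}\qquad(j\ge1).$$
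For each $j$, add the pairs of Step 3 with $(\lambda,t,p)=(1,t_j,\pi_j)$. The complete family is bounded and has total weight at most $\frac14+\frac14+\frac18+\frac18<1$. Step 1 therefore gives a compactly supported $P$ with mean matrix $\bar M$ and
$$f_P-f_P(0)=\widetilde G+\sum_{j\ge1}\pi_j\Gamma_{1,t_j}.$$
By (16), the series is positive at every $x\ne0$, so $S_P^*=\{0\}$. At $x=t_kw$, the function $\widetilde G$ and the terms with $j\le k$ vanish. Hence
$$f_P(t_kw)-v(P)\le\frac{\alpha t_k^2}{4n}\sum_{j>k}\pi_j\le\eta_kt_k.\qquad∎$$

**Theorem 4.4.** *In the full model, let $\alpha>0$ and let $\bar M$ satisfy (13).*

*(i) If $\kappa(\bar M)>0$, every $P$ with $\bar M_P=\bar M$ has a unique ERM solution, and $\Delta_P(\varepsilon)=O(\varepsilon)$ as $\varepsilon\downarrow0$.*

*(ii) If $\kappa(\bar M)\le0$, let $\vartheta$ be any positive function with $\vartheta(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There is a compactly supported $P$ with $\bar M_P=\bar M$ and a unique ERM solution such that*
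$$\Delta_P(\varepsilon)\ge\vartheta(\varepsilon)\quad\text{for all sufficiently small }\varepsilon>0.$$

*Proof.* Part (i) follows from Theorem 3.4. For (ii), take $x_0,w,t_k$ as in Lemma 4.3. Choose a strictly decreasing sequence $\varepsilon_k\downarrow0$ such that $\vartheta(\varepsilon)\le t_{k+1}/2$ for $0<\varepsilon\le\varepsilon_k$. Let $P$ be given by that lemma with $\eta_k=\varepsilon_k^2$, and take $r_0,c$ from Lemma 4.1.

For large $k$ we have $t_{k+1}\le r_0$ and $\varepsilon_{k+1}\le c$. If also $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, then $\eta_{k+1}\le c\varepsilon$. Lemma 4.1, applied at $x_0+t_{k+1}w$, gives $\Delta_P(\varepsilon)\ge t_{k+1}/2\ge\vartheta(\varepsilon)$. ∎

For example, if $S$ is the nonnegative orthant or a compact convex set with interior, the threshold is exactly $\alpha=2\mu_P$. Below it the solution is Lipschitz stable. At it and above it, the mean matrix does not guarantee even a logarithmic rate. An individual distribution with $\kappa_P\le0$ may still be Lipschitz stable, and Theorem 4.2 decides this whenever its hypotheses hold.

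### 4.3. The order of the metric

For unbounded $S$, the metric in Theorem 3.4 cannot be replaced by a Fortet–Mourier metric of lower order.

**Proposition 2.** *In the full model, let $S$ be unbounded and $\kappa_P>0$. There are distributions $Q_R$ such that $\zeta_p(P,Q_R)\to0$ as $R\to\infty$ for every $p\in[1,2)$, while $\|x_{Q_R}-x_P\|>1/2$ for all large $R$.*

*Proof.* Let $e$ be a unit recession direction of $S$. Put $x_1=x_P+e$, and choose $\beta>0$ with $\alpha\beta^2/8>f_P(x_1)$. For $R>1$, let $\xi_R$ be the scenario with
$$z=Ax+b=x_1+R\beta\,ee^T(x_1-x),$$
and put $Q_R=(1-R^{-2})P+R^{-2}\delta_{\xi_R}$. By (4), $\zeta_p(P,Q_R)=O(R^{p-2})$. In particular, Lemma 3.2 gives $\kappa_{Q_R}>0$ for large $R$.

By (6), $f(x_1,\xi_R)=0$, so $v(Q_R)\le f_P(x_1)$. Now let $x\in S$ with $\|x-x_P\|\le1/2$. Then $e^T(x_1-x)\ge1/2$, so $z\in S$ and $\|z-x\|\ge e^T(z-x)\ge R\beta/2$. By (6) again, $f_{Q_R}(x)\ge\alpha\beta^2/8>v(Q_R)$. Thus $x$ is not optimal. ∎

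The modulus in Theorem 3.5 is also attained, whatever the tail of $\|A\|$.

**Example 1.** Let $S=[-1,1]$ and $\alpha=1$. Write a nonnegative random variable with $0<\mathbb EY^2<\infty$ as $Y=\phi(U)$, where $\phi$ is nonincreasing and $U$ is uniform on $(0,1)$. Let $\sigma$ be an independent symmetric random sign, and let $0<\varepsilon<1$. Take $P$ and $Q$ to correspond to
$$(A,b)=(\sigma Y,0)\qquad\text{and}\qquad(A,b)=(\sigma Y,\sigma\mathbf 1_{\{U\le\varepsilon\}}).$$
Then $\kappa_P=\kappa_Q=1$, $x_P=0$ and $\zeta_1(P,Q)\le\varepsilon$.

By (7), $f_Q'(x)=x+\mathbb E_Q[A\,\Pi_S(Ax+b)]$. This function is increasing, is Lipschitz with constant $1+\mathbb EY^2$, and satisfies
$$f_Q'(0)=J:=\int_0^\varepsilon\phi\le1+\mathbb EY^2.$$
Hence $|x_Q|\ge J/(1+\mathbb EY^2)$. Taking $R=\phi(\varepsilon)$ gives $\omega_P(\varepsilon)\le\varepsilon+J$, and monotonicity of $\phi$ gives $J\ge\varepsilon\,\mathbb EY$. Therefore $|x_Q-x_P|\ge c\,\omega_P(\varepsilon)$, with $c>0$ independent of $\varepsilon$.

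## 5. Rates of convergence

We return to a general model under Assumption 2.1 and suppose that $\kappa_P>0$. Let $P_N$ be the empirical measure of independent samples $\xi^1,\dots,\xi^N$ from $P$. The sample average approximation is problem (1) with $P_N$ in place of $P$.

In [11, Section 4], the accuracy of its solutions is expressed through $\psi_P$ and $\Psi_P$. Inequality (12) reduces the question directly to standard bounds for sample means. Put
$$Z(\xi):=\nabla_xf(x_P,\xi)-\nabla f_P(x_P),\qquad\Lambda(\xi):=\|M(\xi)\|+\|Z(\xi)\|.$$
Let $E_N(\varepsilon)$ be the event that either $\kappa_{P_N}\le0$, or $\kappa_{P_N}>0$ and $\|x_{P_N}-x_P\|\ge\varepsilon$. Outside this event, the sampled problem has a unique solution, and it lies within $\varepsilon$ of $x_P$.

Choose $\gamma>0$ such that $\kappa(\bar M)\ge\kappa_P/2$ whenever $\|\bar M-\bar M_P\|\le\gamma$. By (12),
$$\Pr E_N(\varepsilon)\le\Pr\{\|\bar M_{P_N}-\bar M_P\|>\gamma\}+\Pr\Big\{\Big\|\frac1N\sum_{i=1}^NZ(\xi^i)\Big\|\ge\frac{\kappa_P\varepsilon}2\Big\}.\tag{17}$$

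### 5.1. Exponential rate

**Theorem 5.1.** *Let $\kappa_P>0$ and $\mathbb E_P[e^{s\Lambda(\xi)}]<\infty$ for some $s>0$. There are $C,\beta>0$ such that $\Pr E_N(\varepsilon)\le Ce^{-\beta N\varepsilon^2}$ for all $N\ge1$ and $0<\varepsilon\le1$.*

*Proof.* Let $\bar X_N$ be the mean of $N$ independent copies of a centered real variable $X$ with $\mathbb Ee^{s|X|}<\infty$. Bernstein's inequality [3] gives $\Pr\{|\bar X_N|\ge t\}\le2e^{-cN\min\{t,t^2\}}$, where $c>0$ depends only on the law of $X$. Apply this in (17) to each entry of $M(\xi)-\bar M_P$ and of $Z(\xi)$, and take a union bound. ∎

### 5.2. Polynomial rate

**Theorem 5.2.** *Let $\kappa_P>0$ and $\mathbb E_P[\Lambda(\xi)^m]<\infty$ for some real $m\ge2$. There is $C>0$ such that $\Pr E_N(\varepsilon)\le CN^{-m/2}\varepsilon^{-m}$ for all $N\ge1$ and $0<\varepsilon\le1$.*

*Proof.* For centered $X$ with a finite $m$-th moment, the Marcinkiewicz–Zygmund inequality [3] gives $\mathbb E|\bar X_N|^m\le C_mN^{-m/2}\mathbb E|X|^m$. Apply this entrywise in (17) and use Markov's inequality. ∎

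Under Assumption 3.2, formula (7) gives $\Lambda(\xi)\le C(1+\|\xi\|)$. Theorem 5.2 then applies with $m=2$, so the error is of order $N^{-1/2}$ in probability with no further moment condition.

## 6. Conclusions

For Lipschitz coefficients and finite second moments, $\kappa(\bar M_P)>0$ makes the ERM solution unique and locally Lipschitz in $\zeta_2$. In the full model, among mean matrices that are positive definite on the lineality space, this is exactly the condition under which the mean matrix guarantees any rate of stability. Under quadratic coercivity, $\Phi_P$ bounds the modulus for every $\alpha$. In the full model this bound is exact up to constants for convex or finite solution sets.

We have not determined the exact modulus for other solution sets. The construction in Lemma 4.3 uses a random matrix, so it also leaves open the threshold for models in which only $q$ is random.
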